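# Separable and Non-separable Sparse Random Networks with the Same Expected Counts of Common Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of connections shared by a group of vertices is a basic statistic of a network. For sparse exchangeable graphs, earlier work gave bounds for its tail index and found different behavior for separable and non-separable graphex functions. We show that even exact information can fail to tell the two types apart. For every $\alpha>1$ we construct a continuum of non-separable graphex functions that match the separable function $(1+x)^{-\alpha}(1+y)^{-\alpha}$ in the expected number of $d$-tuples with exactly $k$ common connections, for all $d,k\ge1$ and every graph size. For $1<\alpha\le 8/3$ a bipartite graphex function does the same. These examples necessarily violate the uniformity condition under which the non-separable case was studied. In contrast, the same expectations determine $U(x)U(y)$ whenever the positive values of $U$ accumulate only at zero. Both behaviors occur arbitrarily close in $L^1$ to any non-increasing integrable $U$, and with the same tail if $U$ is regularly varying with index below $-1$.

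## 1 Introduction

Counts of common connections are used to predict links in social networks (Liben-Nowell and Kleinberg, 2007), and their distribution describes a network more finely than the degree distribution alone. It is natural to ask how much this distribution reveals about the mechanism that generated the network.

Das, Wang and Dai (2021) studied it for graphex processes, the sparse exchangeable graphs of Caron and Fox (2017), Veitch and Roy (2015) and Borgs et al. (2018). They considered separable graphex functions $U(x)U(y)$ and a class of uniformly regularly varying non-separable ones, and gave different intervals for the tail index in the two cases. They proposed sharpening these bounds and passing from pairs to larger groups, as a route towards a generating mechanism. Our aim is to find a limit to that program. We grant exact knowledge of the expected histogram, for groups and graphs of every size, and ask whether it decides separability.

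The closest earlier results concern dense quasirandom graphs, because the question is equivalent to one about densities of complete bipartite graphs. Degrees and common connections of pairs determine a constant kernel (Thomason, 1987; Chung, Graham and Wilson, 1989). Skokan and Thoma (2004) extended this to other complete bipartite graphs. For general degree sequences, Chung and Graham (2008) use four-cycles weighted by degrees, which is joint information not recorded by separate histograms. Step functions are determined by finitely many subgraph densities (Lovász and Sós, 2008), whereas other kernels of finite rank are not (Lovász and Szegedy, 2011). Among infinite families, the cliques fail to determine a constant kernel (Shapira and Tyomkyn, 2021). We know of no earlier result deciding whether all complete bipartite graphs together determine a separable kernel.

In this paper we show that they need not. The failure occurs for the separable model simulated by Das, Wang and Dai, $U(x)=(1+x)^{-\alpha}$, for every $\alpha>1$. If $\alpha\le8/3$, this model even has the expected histograms of a bipartite one, in which two vertices with a common connection are never linked. On the other hand, a separable model is determined when $U$ has a discrete set of positive values. Both kinds of model can be found arbitrarily close to any non-increasing $U\in\mathcal{RV}_{-\alpha}$, $\alpha>1$, with the same tail. Thus the regularly varying tail cannot settle the question.

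Section 2 sets up the model and reduces the problem to moments of graphex marginals. Section 3 contains the main results. Section 4 applies them to the simulated models, and Section 5 concludes.

## 2 Random graphs, regular variation and graphex marginals

### 2.1 Random graph models

A *graphex function*, or *kernel*, is a symmetric measurable map $W:S^2\to[0,1]$ on a $\sigma$-finite standard Borel measure space $(S,\nu)$, with $0<\iint W<\infty$. To form $\mathcal G_t$, take a Poisson process of intensity $t\nu$, join distinct points $x,y$ independently with probability $W(x,y)$, and discard isolated vertices.

General spaces $S$ are only a convenience. One can replace $S$ by $S\times[0,1]$, map this isomorphically onto an interval, and set $W=0$ on the diagonal and outside that interval. This gives a graphex function on $\mathbb R_+^2$ in the sense of Das, Wang and Dai (2021, Definition 2.1).

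A *profile* is a measurable $U:S\to[0,1]$ with $0<\int U<\infty$. We write
$$W_U(x,y)=U(x)U(y),\qquad m_k(U)=\int U^k,\qquad L_U(s)=\nu(U>s),\quad s>0.$$
A kernel is *separable* if it equals some $W_U$ almost everywhere. Profiles with the same $L_U$ are called *equimeasurable*, and they generate random graphs with the same law. Every profile is equimeasurable with a non-increasing one on $\mathbb R_+$, its *rearrangement*.

### 2.2 Regular variation

We write $U\in\mathcal{RV}_{-\alpha}$ if $U(cx)/U(x)\to c^{-\alpha}$ as $x\to\infty$ for each $c>0$. For Potter's bounds, uniform convergence and asymptotic inversion, see Bingham, Goldie and Teugels (1989). The next lemma adapts the argument of Breiman (1965).

**Lemma 2.1.** *Let $U\in\mathcal{RV}_{-\alpha}$, $\alpha>1$, be a non-increasing profile on $\mathbb R_+$. Let $g$ be a profile on $(S,\nu)$ with $\int g^{1/(2\alpha)}<\infty$, and put $\beta=1/\int g^{1/\alpha}$. Then the rearrangement $\tilde U$ of $g(v)U(x)$ under $\beta\,\nu(dv)\,dx$ satisfies $\tilde U(x)\sim U(x)$ as $x\to\infty$.*

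*Proof.* The function $L_U$ is regularly varying at $0$ with index $-1/\alpha$ and vanishes on $[1,\infty)$. Potter's bounds give $L_U(s/u)\le c\,u^{1/(2\alpha)}L_U(s)$ for all $u\in(0,1]$ and all small $s$. By dominated convergence,
$$L_{\tilde U}(s)=\beta\int L_U(s/g)\,d\nu\sim L_U(s),\qquad s\to0.$$
Asymptotic inversion gives the claim. ∎

### 2.3 Moments of the graphex marginals

Define
$$\mu_d(x_1,\dots,x_d)=\int\prod_{i=1}^dW(x_i,z)\,\nu(dz),\qquad \tau_{d,k}(W)=\int_{S^d}\mu_d^k .$$
Thus $\tau_{d,k}$ is the homomorphism density of the complete bipartite graph $K_{d,k}$. Let $\tau_\triangle(W)=\iiint W(x,y)W(y,z)W(z,x)$. The *clustering coefficient* $\tau_\triangle/\tau_{2,1}$ is the ratio of the expected numbers of labelled triangles and labelled two-edge paths in $\mathcal G_t$. For a separable kernel,
$$\tau_{d,k}(W_U)=m_k(U)^d\,m_d(U)^k,\qquad \tau_\triangle(W_U)=m_2(U)^3. \tag{2.1}$$

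We use three standard operations (Lovász, 2012).

- The tensor product $(W\otimes W')((x,x'),(y,y'))=W(x,y)W'(x',y')$ multiplies densities. If it is separable then so is $W$, as one sees by integrating out $x'$ and $y'$.
- Taking $n$ disjoint copies multiplies $\tau_{d,k}$ and $\tau_\triangle$ by $n$.
- The bipartite double $W(x,y)\mathbf 1_{\{i\ne j\}}$ on $S\times\{1,2\}$ multiplies $\tau_{d,k}$ by $2$ and has no triangles.

For an ordered $d$-tuple $\mathbf v$ of distinct vertices, let $C(\mathbf v)$ be the number of vertices adjacent to all of them. Let $N_t^{(d)}(k)$ be the number of tuples in $\mathcal G_t$ with $C(\mathbf v)=k$.

**Definition 2.2.** Two kernels are *c-equivalent* if they give the same $\mathbb E N_t^{(d)}(k)$ for all $d,k\ge1$ and $t>0$. A separable kernel is *identifiable* if every kernel c-equivalent to it is separable.

**Lemma 2.3.** *For a kernel $W$ and a profile $U$, the following are equivalent:*

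*(i) $W$ and $W_U$ are c-equivalent;*

*(ii) for every $d$, their marginals $\mu_d$ have the same image measure on $(0,\infty)$;*

*(iii) $\tau_{d,k}(W)=\tau_{d,k}(W_U)$ for all $d,k\ge1$.*

*Proof.* Let $\pi_d$ denote the image measure. A fixed tuple has a Poisson number of common connections with mean $t\mu_d$. Hence the Slivnyak–Mecke formula gives
$$\mathbb E N_t^{(d)}(k)=\frac{t^{d+k}}{k!}\int s^ke^{-ts}\,\pi_d(ds). \tag{2.2}$$
So (ii) implies (i). The converse follows from the case $k=1$ and uniqueness of Laplace transforms. The numbers $\tau_{d,k}$, $k\ge1$, are the moments of $s\,\pi_d(ds)$. For $W_U$ this measure is finite and compactly supported, so its moments determine it. Thus (ii) and (iii) are equivalent. ∎

By (2.1), the numbers $\tau_{1,k}(W_U)$ determine every $m_k(U)$. Consequently, c-equivalent separable kernels have equimeasurable profiles. For an identifiable model, the expected counts therefore determine the law of the random graph.

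## 3 Common connections

### 3.1 A Gaussian graphex function

The basic building block is a Gaussian kernel of Mehler type, placed on an exponentially tilted measure. For $\lambda>0$ and $0\le r<1$, let $G_{\lambda,r}$ be the kernel
$$\exp\Big(-\frac{a^2+a'^2}{2}-raa'\Big)\quad\text{on}\quad\Big(\mathbb R,\ \frac{e^{ha}}{\sqrt{2\pi}}\,da\Big),\qquad h=\sqrt{2\lambda(1-r^2)}.$$
Its values lie in $(0,1]$. For $r=0$ it is separable, and its profile $g_\lambda$ has $m_k(g_\lambda)=k^{-1/2}e^{\lambda/k}$ for all real $k>0$. Put
$$R(\lambda,r)=\frac{e^{-2\lambda r}}{\sqrt{1-r^2}},\qquad T(r)=\frac{(1-r)^{3/8}}{(1+r)^{1/8}(1-r/2)}.$$

**Proposition 3.1.** *For all $d,k\ge1$,*
$$\frac{\tau_{d,k}(G_{\lambda,r})}{\tau_{d,k}(G_{\lambda,0})}=R(\lambda,r),\qquad \frac{\tau_\triangle(G_{\lambda,r})}{\tau_\triangle(G_{\lambda,0})}=R(\lambda,r)^{3/4}\,T(r).$$
*The function $T$ decreases strictly from $1$ to $0$ on $[0,1]$.*

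*Proof.* Consider a graph without isolated vertices, with adjacency matrix $A$ and diagonal degree matrix $D$. The matrix $D+rA$ is positive definite, and the density of the graph is the Gaussian integral
$$\det(D+rA)^{-1/2}\exp\Big(\lambda(1-r^2)\,\mathbf 1^\top(D+rA)^{-1}\mathbf 1\Big).$$

For $K_{d,k}$, the nonzero eigenvalues of $D^{-1/2}AD^{-1/2}$ are $1$ and $-1$. The determinant is therefore $k^dd^k(1-r^2)$. The solution of $(D+rA)w=\mathbf 1$ equals $(1/k-r/d)/(1-r^2)$ at the $d$ vertices of one side, and $(1/d-r/k)/(1-r^2)$ at the $k$ vertices of the other. Hence
$$\tau_{d,k}(G_{\lambda,r})=\frac{k^{-d/2}d^{-k/2}}{\sqrt{1-r^2}}\exp\Big(\lambda\Big(\frac dk+\frac kd-2r\Big)\Big).$$

For the triangle, the determinant is $8(1+r)(1-r/2)^2$ and the exponent is $3\lambda(1-r)/2$. This gives the second ratio. Finally,
$$(\log T)'(r)=-\frac{3r^2}{4(1-r^2)(2-r)}<0,\qquad 0<r<1. \qquad ∎$$

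The first ratio does not depend on $d$ or $k$. The single equation $R=1$ thus matches all complete bipartite densities at once.

### 3.2 Power-law models that are not identifiable

Let $U_\alpha(x)=(1+x)^{-\alpha}$, so that $m_k(U_\alpha)=1/(\alpha k-1)$. The solution of $R(\lambda,r)=1$ is
$$\lambda(r)=-\frac{\log(1-r^2)}{4r},$$
which increases from $0$ to $\infty$ on $(0,1)$. Define $r_\alpha$ by $\lambda(r_\alpha)=2/\alpha$.

**Theorem 3.2.** *Let $\alpha>1$.*

*(i) For each $r\in(0,r_\alpha]$ there is a strictly positive, non-separable kernel that is c-equivalent to $W_{U_\alpha}$ and has $T(r)$ times its clustering coefficient. Different values of $r$ give different random graph laws.*

*(ii) If $\alpha\le8/3$, there is a bipartite kernel that is c-equivalent to $W_{U_\alpha}$.*

*Proof.* We first split a Gaussian factor off $U_\alpha$. Put $\sigma=1/\alpha$, let $0<\lambda\le2\sigma$, and define
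$$\varphi(k)=\frac{m_k(U_\alpha)}{m_k(g_\lambda)}=\frac{k^{1/2}e^{-\lambda/k}}{\alpha k-1},\qquad k>\sigma.$$
Then
$$-\frac{\varphi'(k)}{\varphi(k)}=\frac1{k-\sigma}-\frac1{2k}-\frac{\lambda}{k^2}=\int_0^\infty e^{-k\xi}\Big(e^{\sigma\xi}-\frac12-\lambda\xi\Big)d\xi .$$
The integrand is non-negative, because $e^y-\frac12-2y\ge\frac12(y-1)^2$ for $y\ge0$. So $-\varphi'/\varphi$ is completely monotone. Leibniz's rule and induction now give $(-1)^n\varphi^{(n)}\ge0$ for all $n$.

By Bernstein's theorem, a completely monotone function is the Laplace transform of a positive measure. Thus $\varphi(k)=\int e^{-k\xi}\rho(d\xi)$ for $k>\sigma$, with $\rho$ a locally finite measure on $[0,\infty)$. The profile $f(\xi)=e^{-\xi}$ on $([0,\infty),\rho)$ satisfies $m_k(g_\lambda)m_k(f)=m_k(U_\alpha)$.

Set $W_{\lambda,r}=G_{\lambda,r}\otimes W_f$. By (2.1) and Proposition 3.1,
$$\tau_{d,k}(W_{\lambda,r})=R(\lambda,r)\,\tau_{d,k}(W_{U_\alpha}),\qquad \tau_\triangle(W_{\lambda,r})=R(\lambda,r)^{3/4}\,T(r)\,\tau_\triangle(W_{U_\alpha}).$$

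(i) Take $\lambda=\lambda(r)$ and apply Lemma 2.3. The kernel is not separable, since a separable kernel c-equivalent to $W_{U_\alpha}$ has the same $\tau_\triangle$, whereas $T(r)<1$. The last assertion holds because $T$ is strictly decreasing.

(ii) Take $\lambda=3/4\le2/\alpha$. Since $1/\sqrt2>\log2$, we have
$$R(3/4,1/\sqrt2)=\sqrt2\,e^{-3/(2\sqrt2)}<1/2 .$$
As $R(3/4,0)=1$, some $r$ satisfies $R(3/4,r)=1/2$. The bipartite double of $W_{3/4,r}$ then has the required densities. ∎

**Remark 1.** In the separable model $W=\mu_2/m_2$, so the probability of a link is proportional to the expected number of common connections. In the model of part (ii), a single common connection rules out a link. The expected histograms are nevertheless identical.

**Remark 2.** These kernels satisfy the condition $\mu_4(x_1,\dots,x_4)\le C_4(\mu_2(x_1,x_2)\mu_2(x_3,x_4))^q$ of Das, Wang and Dai (2021, (3.5)) for every $q\in(1/2,1)$. Indeed, for $W_{\lambda,r}$,
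$$\mu_d=\frac{\varphi(d)}{\sqrt d}\exp\Big(-\sum_i\xi_i-\frac12\sum_ia_i^2+\frac{(h-r\sum_ia_i)^2}{2d}\Big).$$
Write $\Pi$ for the product of the two values of $\mu_2$. Then $\log(\mu_4/\Pi)$ is bounded above by an affine function of $(a_1,\dots,a_4)$, and so is $\log\Pi+\frac12(1-r^2)\sum a_i^2$. Hence $\mu_4/\Pi^q$ is bounded. The bound passes to the bipartite double.

**Remark 3.** No kernel c-equivalent to a separable one can satisfy the uniform regular variation hypotheses of Das, Wang and Dai (2021, Theorem 2.2). Suppose $W$ satisfies them with index $-\gamma<-1$. By that theorem $\mu_1\in\mathcal{RV}_{1-\gamma}$, so $\int\mu_1^s=\infty$ for $0<s<1/(\gamma-1)$. Uniformity also gives $W(x,y)\le c_\eta(1+x\vee y)^{\eta-\gamma}$ for every $\eta>0$. By Cauchy–Schwarz, $\iint\mu_2^s<\infty$ for $s>1/(\gamma-\frac12)$. For a separable kernel, however, the two integrals converge for the same $s$.

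If only the tail of the profile is prescribed, the clustering coefficient can be changed by any factor.

**Theorem 3.3.** *Let $U\in\mathcal{RV}_{-\alpha}$, $\alpha>1$, be a non-increasing profile, and let $\kappa\in[0,\infty)$. There are a non-increasing profile $\tilde U\sim U$ and a non-separable kernel that is c-equivalent to $W_{\tilde U}$ and has $\kappa$ times its clustering coefficient. For $\kappa=0$ this kernel is bipartite.*

*Proof.* If $\kappa>0$, choose in turn an integer $n\ge2$ with $n^{1/4}>\kappa$, then $r$ with $n^{1/4}T(r)=\kappa$, and then $\lambda$ with $R(\lambda,r)=1/n$. Let $H$ consist of $n$ disjoint copies of $G_{\lambda,r}$. If $\kappa=0$, choose $\lambda,r$ with $R(\lambda,r)=1/2$ and let $H$ be the bipartite double.

In both cases $H$ is non-separable. It has the same $\tau_{d,k}$ as $G_{\lambda,0}$ and $\kappa$ times its $\tau_\triangle$. Tensor both kernels with $W_U$, and multiply both underlying measures by the constant $\beta$ of Lemma 2.1 for $g=g_\lambda$. Lemmas 2.1 and 2.3 finish the proof. ∎

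### 3.3 Asymptotic behavior of the observed counts

For the models of Theorem 3.2, the observed cumulative counts also agree to first order. This holds throughout the range below the cut-off at $k=t/(\alpha d-1)$. Write $\bar N_t(k)=\sum_{j\ge k}N_t^{(d)}(j)$.

**Proposition 3.4.** *Let $W$ be c-equivalent to $W_{U_\alpha}$, $\alpha>1$. Fix $d\ge1$ and $0<s<1/(\alpha d-1)$. For any integers $1\le k(t)\le st$,*
$$\bar N_t(k(t))\big/\mathbb E\bar N_t(k(t))\longrightarrow1\quad\text{in probability as }t\to\infty.$$

*Proof.* We begin with the mean. Put $m_d=1/(\alpha d-1)$. By Lemma 2.3, for $0<y<m_d$,
$$V(y):=\nu^d(\mu_d>y)=\int_0^{\alpha^{-1}\log(m_d/y)}\frac{u^{d-1}e^u}{(d-1)!}\,du .$$
This function is continuous, and regularly varying at $0$ with index $-1/\alpha$. Fix $s'\in(s,m_d)$. Uniformly in $y\le s'$, the ratio $V(cy)/V(y)$ tends to $1$ as $c\to1$, and is $O(1+1/c)$ for $c>0$.

By (2.2), $\mathbb E\bar N_t(j)=t^d\,\mathbb E V(\Gamma_j/t)$, where $\Gamma_j$ is Gamma$(j,1)$. Thus $t^{-d}\mathbb E\bar N_t(j)\to\infty$ for fixed $j$. Moreover $j/\Gamma_j\to1$ in $L^2$, so
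$$\mathbb E\bar N_t(j)\sim t^dV(j/t)\qquad\text{when } j\to\infty,\ j\le s't. \tag{3.1}$$

Next we bound a variance. For integers $l\ge0$ and $w\ge1$, put
$$F=\sum_{\mathbf v}\min\{1,(C(\mathbf v)-l)_+/w\},\qquad\text{so that}\qquad\bar N_t(l+w)\le F\le\bar N_t(l+1).$$
Let $D_v$ be the decrease in $F$ when the vertex $v$ is deleted, and let $\Delta$ be the maximum degree. Call a tuple together with one of its common connections a *star*, and let $Y$ be the number of stars. As $\mu_1$ is essentially bounded and integrable, every moment of $Y$ grows at most polynomially in $t$.

We claim that $\operatorname{Var}F\le\mathbb E\sum_vD_v^2$. Split the Poisson process into $n$ independent pieces of equal intensity. Attach the uniform variables governing the edges between two pieces to the piece with the larger index. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives $\operatorname{Var}F\le\mathbb E\sum_i(F-F_i)^2$, where $F_i$ is computed without piece $i$. The sum is at most $(d+1)^2Y^2$. With probability tending to one as $n\to\infty$, all non-isolated vertices lie in different pieces, and then the sum equals $\sum_vD_v^2$. This proves the claim.

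A vertex lies in at most $(d+1)\Delta^d$ stars, so $D_v\le(d+1)\Delta^d/w$. Only tuples with $C(\mathbf v)>l$ contribute to $\sum_vD_v$. Each contributes at most $d$ through its own vertices and at most $(l+w)/w$ through its common connections. Finally, for a large constant $c$,
$$\mathbb P(\Delta>ct)\le t^2\tau_{1,1}\,\mathbb P\big(\mathrm{Poisson}(t\|\mu_1\|_\infty)>ct-1\big)=O(t^2e^{-t}).$$
Combining these estimates gives
$$\operatorname{Var}F\le c'\,\frac{t^d}{w}\Big(1+\frac lw\Big)\mathbb E\bar N_t(l+1)+o(1). \tag{3.2}$$

By passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$. If $k$ is constant, take $l=k-1$ and $w=1$. Then $F=\bar N_t(k)$, and (3.2) is $o((\mathbb EF)^2)$.

If $k\to\infty$, take $w=\lceil\delta k\rceil$ for a small $\delta>0$. The choices $l=k$ and $l=k-w$ give variables that bound $\bar N_t(k)$ from below and above. Their variances are $O(t^{2d}V(k/t)/k)+o(1)$, which is $o((t^dV(k/t))^2)$ because $V(k/t)\ge V(s)>0$. By (3.1), their means divided by $t^dV(k/t)$ are asymptotically as close to $1$ as we wish when $\delta$ is small. Chebyshev's inequality completes the proof. ∎

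### 3.4 Identifiable models

Call a profile *discrete* if it takes only finitely many values in $[\epsilon,1]$ for each $\epsilon>0$. The passage to the support of the rows in the next proof follows the use of typical points by Lovász and Szegedy (2011, Section 2.4).

**Theorem 3.5.** *If $U$ is a discrete profile, then $W_U$ is identifiable.*

*Proof.* Let $W$, on $(S,\nu)$, be c-equivalent to $W_U$. Ignore values that $U$ takes on null sets. Divide $U$ by its largest value and $W$ by the square of that value, so that $W$ remains bounded. Let $b\in(0,\infty)$ be the measure of $\{U=1\}$. Then $m_d=m_d(U)$ decreases to $b$ exponentially fast.

Let $\Gamma$ consist of $0$ and all finite products of values of $U$. It is a closed subset of $[0,1]$ whose positive points are isolated. By Lemma 2.3, the marginals of $W$ satisfy
$$\mu_d\in m_d\Gamma\ \text{ a.e.},\qquad \nu^d(\mu_d=m_d)=b^d .$$

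Write $w_x=W(x,\cdot)$, and let $\mathcal R\subset L^1(S)$ be the support of the image of $\nu$ under $x\mapsto w_x$. Since $L^1(S)$ is a separable metric space, $w_x\in\mathcal R$ for almost every $x$. Integrals of products are $L^1$-continuous on uniformly bounded sets, and $\Gamma$ is closed. Therefore
$$\int f_1\cdots f_d\in m_d\Gamma\qquad\text{for all }f_1,\dots,f_d\in\mathcal R. \tag{3.3}$$
In particular $\int f^d\le m_d$ for all $f\in\mathcal R$ and all $d$, which forces $f\le1$.

*Step 1: one row is equimeasurable with $U$.* Put $b_f=\nu\{x:w_x=f\}$ and $\mathcal T_d=\{f:b_f>0,\ \int f^d=m_d\}$. For $d\ge2$, the equality case of Hölder's inequality shows that the integral in (3.3) equals $m_d$ only if all $f_i$ coincide. Hence
$$b^d=\sum_{f\in\mathcal T_d}b_f^d .$$
Every $f\in\mathcal T=\bigcup_{d\ge2}\mathcal T_d$ has $\int f\ge b$, so $\sum_{f\in\mathcal T}b_f\le\tau_{1,1}/b$. The terms with $b_f<b$ therefore contribute $o(b^d)$. So for all large $d$, the set $\mathcal T_d$ contains an $f$ with $b_f=b$.

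There are only finitely many such $f$ in $\mathcal T$. One of them, fixed from now on, lies in $\mathcal T_d$ for all $d$ in a set $\mathcal D$ with $\sum_{d\in\mathcal D}1/d=\infty$. By Müntz's theorem, the powers $s^{d-1}$, $d\in\mathcal D$, span a dense subspace of $\{\psi\in C[0,1]:\psi(0)=0\}$. Thus $\int f\psi(f)=\int U\psi(U)$ for all such $\psi$, and $f$ is equimeasurable with $U$.

*Step 2: this row occurs exactly where $f=1$.* The sets $A=\{x:w_x=f\}$ and $B=\{f=1\}$ both have measure $b$, and $W=1$ almost everywhere on $A\times B$ and on $B\times A$. Hence
$$2b^{2d}-\nu(A\cap B)^{2d}\le\tau_{d,d}=m_d^{2d}\sim b^{2d}.$$
So $A=B$ up to a null set. By symmetry of $W$, for almost every $x$ the row $w_x$ equals $f(x)$ almost everywhere on $B$.

*Step 3: the other rows are multiples of $f$.* Take such an $x$ with $w_x\in\mathcal R$ and $f(x)>0$. For $j=1,2$, dominated convergence gives
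$$m_d^{-1}\int w_x^jf^{d-j}\longrightarrow f(x)^j,\qquad d\to\infty.$$
By (3.3) the left side lies in $\Gamma$, so it equals its positive limit for all large $d$. For such $d$,
$$\int\big(w_x-f(x)f\big)^2f^{d-2}=0 .$$
Thus $W=W_f$ almost everywhere on $\{f>0\}^2$. Since $\iint W=m_1^2=(\int f)^2$, the kernel vanishes almost everywhere else. ∎

**Example 3.6.** For $\alpha>1$, the profile $(1+\lfloor x\rfloor)^{-\alpha}$ gives an identifiable model, while $(1+x)^{-\alpha}$ does not.

### 3.5 Small perturbations

The Gaussian factor of Section 3.1 lives on an infinite measure space, so it cannot act as a small perturbation. We now build a factor that is almost constant on a probability space. Each step of the construction leaves errors in the densities, and later steps cancel them.

Let $\mathcal A$ be the algebra of real rational functions bounded on $\{\operatorname{Re}z\ge0\}$, with the norm
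$$\|f\|=\sup_{\operatorname{Re}z\ge0}|f(z)|+\sup_{\operatorname{Re}z\ge0}|z(f(z)-f(\infty))| .$$
The identity $fg-f(\infty)g(\infty)=f\,(g-g(\infty))+(f-f(\infty))\,g(\infty)$ shows that this norm is submultiplicative. For $k\ge0$ write $f_k=f(\sqrt{1+k})$. A *signed square of size $\epsilon$* is an array $Q(d,k)=\pm f_df_k$ with $f\in\mathcal A$ and $\|f\|\le\epsilon^{14}$.

**Lemma 3.7.** *Let $0<\epsilon\le1/100$ and let $Q$ be a signed square of size $\epsilon$. There is a probability space carrying a variable $\xi\ge0$ with $\mathbb E\xi\le3\epsilon$, and a non-separable kernel $H$ with $e^{-2\xi-2\xi'}\le H\le1$, such that*
$$\frac1{dk}\log\frac{\tau_{d,k}(H)}{\tau_{d,k}(W_{e^{-\xi}})}=Q(d,k)+\sum_{i\ge1}Q_i(d,k),\qquad d,k\ge1. \tag{3.4}$$
*Here $\xi,\xi'$ are the values at the two arguments of $H$, and the $Q_i$ are signed squares whose sizes sum to at most $\epsilon/2$.*

*Proof.* Write $Q=\varsigma f_df_k$ with $\varsigma=\pm1$. Put
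$$\theta=\varsigma\epsilon^{26},\qquad M=\epsilon^{-13}f,\qquad P(z)=(1+\epsilon z)^2,$$
so that $\|M\|\le\epsilon$. We also write $P_k=P(\sqrt{1+k})$.

*Step 1: the probability space.* For $a\in\mathbb R$ define
$$\Phi_a(z)=\tfrac12a^2P(z)-aM(z)P(z)+\epsilon(z^2+z-1/z).$$
Its coefficient of $z^2$ at infinity is
$$b_a=\epsilon^2\big(a^2/2-aM(\infty)\big)+\epsilon\ \ge\ \epsilon^2a^2/4\ \ge\ |\theta|a^2/2 .$$
For $y>0$ we have $|\operatorname{Im}M(iy)|\le\epsilon\min(1,1/y)$ and $P(iy)=1-\epsilon^2y^2+2i\epsilon y$. Hence $|\operatorname{Im}(MP)(iy)|\le\epsilon(1+y)$, and
$$\frac1\epsilon\operatorname{Im}\Phi_a(iy)\ge\Big(\frac{a^2y}2-|a|+\frac1y\Big)+y\Big(\frac{a^2}2-|a|+1\Big)\ge0 .$$

We now use the classical representation of complete Bernstein functions (Schilling, Song and Vondraček, 2012, Chapter 6), which can be obtained directly here. The function $\Psi(w)=\Phi_a(\sqrt{1+w})-b_aw$ is analytic off $(-\infty,-1]$. It is $O(|w|^{1/2})$ at infinity and $O(|1+w|^{-1/2})$ at $-1$. Integrating $k\Psi(w)/(w(w-k))$ around the cut gives, for $k>0$,
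$$\Phi_a(\sqrt{1+k})-\Phi_a(1)=b_ak+\frac1\pi\int_1^\infty\frac{k}{s(s+k)}\operatorname{Im}\Phi_a(i\sqrt{s-1})\,ds .$$
Since $k/(s(s+k))=\int_0^\infty(1-e^{-ku})e^{-su}du$, this is the Laplace exponent of an infinitely divisible law on $[b_a,\infty)$. The law depends continuously on $a$.

Let $a\sim N(M_0,1/P_0)$ and, given $a$, let $\xi$ have this law. Then
$$\mathbb E[e^{-k\xi}\mid a]=\exp\big(\Phi_a(1)-\Phi_a(\sqrt{1+k})\big).$$
Multiplying by the density of $a$ shows that
$$a\sim N(M_k,1/P_k)\quad\text{under the law tilted by }e^{-k\xi}. \tag{3.5}$$
Cauchy's estimate gives $|M'(1)|\le\epsilon$, and therefore
$$\mathbb E\xi=\tfrac12\mathbb E\Phi_a'(1)=\tfrac12\big[\epsilon(1+\epsilon)\mathbb Ea^2-M_0\,(MP)'(1)+4\epsilon\big]\le3\epsilon .$$

*Step 2: the kernel.* On the space of pairs $(a,\xi)$ put $H=\exp(-\xi-\xi'+\theta aa')$. The bounds on $H$ follow from $|\theta aa'|\le b_a+b_{a'}\le\xi+\xi'$. The kernel is non-separable, because $\theta\ne0$ and $a$ is non-degenerate.

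By (3.5), the ratio in (3.4) equals $\mathbb Ee^{\theta XY}$, where $X\sim N(dM_k,d/P_k)$ and $Y\sim N(kM_d,k/P_d)$ are independent. For independent normal variables with means $u_1,u_2$ and variances $v_1,v_2$ such that $\theta^2v_1v_2<1$,
$$\log\mathbb Ee^{\theta XY}=-\frac12\log(1-\theta^2v_1v_2)+\frac{2\theta u_1u_2+\theta^2(u_1^2v_2+u_2^2v_1)}{2(1-\theta^2v_1v_2)}.$$
Put $q=\theta/P$ and $p=(z^2-1)q$, so that $p_k=kq_k$. From $\|1/(1+\epsilon z)\|\le2/\epsilon$ and $\|z/(1+\epsilon z)\|\le2/\epsilon^2$ we get $\|p\|,\|q\|\le8\epsilon^{22}\le\epsilon^{21}$. In our case $\theta^2v_1v_2=p_dp_k<1$, so the left side of (3.4) is
$$-\frac{\log(1-p_dp_k)}{2dk}+\varsigma\,\frac{f_df_k+\frac12(f_k^2p_d+f_d^2p_k)}{1-p_dp_k}.$$

*Step 3: the errors.* Expand in powers of $p_dp_k$, and use
$$\tfrac12(A_dB_k+A_kB_d)=\tfrac14(A+B)_d(A+B)_k-\tfrac14(A-B)_d(A-B)_k .$$
We obtain $Q$ and, for each $j\ge1$, four signed squares formed from the functions
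$$\frac{qp^{j-1}}{\sqrt{2j}},\qquad fp^j,\qquad \frac{p^{j-1}(f^2+p)}2,\qquad\frac{p^{j-1}(f^2-p)}2 .$$
Each has norm at most $\epsilon^{21j}$, so each square has size $\epsilon^{3j/2}$. Finally, $4\sum_{j\ge1}\epsilon^{3j/2}\le\epsilon/2$. ∎

**Theorem 3.8.** *Let $\delta>0$.*

*(i) There is a probability space with a profile $g$ satisfying $\int g>1-\delta$, and a strictly positive non-separable kernel that is c-equivalent to $W_g$.*

*(ii) For every non-increasing profile $U$ on $\mathbb R_+$, there are non-increasing profiles $U_0,U_1$ with $\|U_i-U\|_1<\delta$, such that $W_{U_0}$ is identifiable and $W_{U_1}$ is not. If $U\in\mathcal{RV}_{-\alpha}$ with $\alpha>1$, one can also arrange that $U_0\sim U_1\sim U$ at infinity.*

*Proof.* (i) Fix a positive $\epsilon<\min(\delta/6,1/100)$. Generation $0$ is one application of Lemma 3.7, with $Q=0$ and size $\epsilon$. To form generation $n+1$, apply the lemma to $-Q_i$ for every error $Q_i$ produced in generation $n$. The sizes in generation $n$ sum to at most $2^{-n}\epsilon$.

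A signed square of size $\eta$ is bounded by $\eta^{28}$. Hence the right sides of (3.4), summed over all applications, form an absolutely convergent series. Its sum is zero, since every error is cancelled in the next generation.

Let $(H_i,\xi_i)$ enumerate the resulting objects. On the product probability space put
$$H=\prod_iH_i,\qquad\xi=\sum_i\xi_i,\qquad g=e^{-\xi}.$$
Then $\mathbb E\xi\le6\epsilon$, so $\int g>1-\delta$. After removing the null set where $\xi=\infty$, we also have $H>0$. By bounded convergence, $\tau_{d,k}(H)$ and $\tau_{d,k}(W_g)$ are the products of the densities of their factors. They are therefore equal. The kernel $H$ is non-separable, because its first tensor factor is.

(ii) Take $U_0(x)=U(\eta\lceil x/\eta\rceil)$ with $\eta>0$ small. This profile is discrete and satisfies $\|U_0-U\|_1\le\eta$. In the regularly varying case $U_0\sim U$. Theorem 3.5 shows that $W_{U_0}$ is identifiable.

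For $U_1$, take $g$ and $H$ from (i). Let $U_1$ be the rearrangement of $g(v)U(x)$ under $\beta$ times the product measure, with $\beta$ as in Lemma 2.1 in the regularly varying case and $\beta=1$ otherwise. On that measure space, the non-separable kernel $H\otimes W_U$ is c-equivalent to $W_{U_1}$. Since $L_{U_1}\le\beta L_U$,
$$\|U_1-U\|_1=\int_0^1|L_{U_1}-L_U|\le\Big(\beta-1+\beta\big(1-\textstyle\int g\big)\Big)m_1(U).$$
This tends to zero as $\int g\to1$, because $1\le\beta\le1/\int g$. Lemma 2.1 gives the assertion about the tail. ∎

**Remark 4.** Part (i) concerns dense graphs. A constant graphon is determined by its densities of $K_{1,1}$ and $K_{2,2}$. Yet arbitrarily close to any positive constant there are rank-one graphons that all the $K_{d,k}$ together fail to determine: multiply both kernels in (i) by that constant.

**Remark 5.** One further statistic detects separability. Suppose $\tau_{1,2}<\infty$, and regard $W$ as an operator on $L^2(S)$. The density of the three-edge path satisfies
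$$\langle\mu_1,W\mu_1\rangle\le\|W\|_{\rm op}\,\tau_{1,2}\le\tau_{2,2}^{1/4}\,\tau_{1,2},$$
because $\tau_{2,2}$ is the sum of the fourth powers of the eigenvalues. Equality throughout forces rank one, and it holds for separable kernels.

## 4 Consequences for the simulation studies

Das, Wang and Dai (2021, Section 4) simulate $W_{U_\alpha}$ at $t=1000$ for five values of $\alpha$. By Theorem 3.2, each expected histogram in that study, cut-off included, is exactly the expected histogram of a continuum of non-separable models. Table 4.1 shows how far these models depart from the separable one. Its entries are rounded values obtained from $1-r_\alpha^2=e^{-8r_\alpha/\alpha}$ and involve no simulation.

| $\alpha$ | $r_\alpha$ | Clustering ratio $T(r_\alpha)$ | Bipartite model from Theorem 3.2(ii) |
|---|---|---|---|
| 1.5 | 0.998 | 0.19 | yes |
| 2 | 0.990 | 0.32 | yes |
| 3 | 0.961 | 0.53 | not covered |
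| 4 | 0.917 | 0.67 | not covered |
| 5 | 0.866 | 0.77 | not covered |

*Table 4.1. Every clustering ratio in $[T(r_\alpha),1)$ is attained by a strictly positive kernel c-equivalent to $W_{U_\alpha}$.*

## 5 Conclusion

Tail bounds for common connections can be sharpened and extended to larger groups, but even the exact expected counts do not in general decide separability. For $U(x)=(1+x)^{-\alpha}$ with $1<\alpha\le8/3$, they do not decide whether vertices with a common connection can be linked at all. Identifiability depends on features of the profile that its regularly varying tail does not record.

Our results concern expectations and, for $U_\alpha$, first-order limits. We do not claim that the fluctuations of the counts agree, and it would be interesting to know when they separate c-equivalent models. We also leave open whether $W_{U_\alpha}$ has a bipartite c-equivalent kernel for every $\alpha>1$, and exactly which profiles are identifiable.
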